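\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\varepsilon}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mQ}{\mathbb Q}
\newcommand{\mR}{\mathbb R}
\newcommand{\mS}{\mathbb S}
\newcommand{\mU}{\mathbb U}
\newcommand{\mK}{\mathbb K}
\newcommand{\bE}{\mathbf E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\Cb}{\mathcal C_b^\infty}
\newcommand{\lin}{\mathrm{lin}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\allowdisplaybreaks

\title[Lower bounds and a stable limit for homogenized filterings]{Lower Bounds and a Stable Limit for Homogenized Nonlinear Filterings with L\'evy Observations}
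\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the size of the error of the homogenized filter for a class of slow-fast jump diffusions observed through a process with jumps. The coefficients and the test function are smooth, the slow equation is elliptic, and the fast equation is dissipative with additive noise. The fast variable enters the observation only through the jump intensity, in a nondegenerate way, and the small observed jumps have index $\alpha\in(0,2)$. First, we prove that for $p\geq1$ the $p$th moment of the error has exact order $\e$, $\e\log^2(1/\e)$ or $(\e\log(1/\e))^{p/\alpha}$, according as $p>\alpha$, $p=\alpha$ or $p<\alpha$. The lower bounds also hold for every approximation which reads the jump times on a grid much coarser than $\e$. Second, for $\alpha>1$ the error divided by $(\e\log(1/\e))^{1/\alpha}$ converges to a mixed $\alpha$-stable law. Finally, an example whose intensity depends on the slow variable alone shows that the hypotheses of Qiao's convergence theorem imply no $L^p$ rate better than $\e^{1/p}$.
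\end{abstract}

\maketitle

\section{Introduction}

Let $T>0$ and $0<\e<1/2$. On a filtered probability space $(\Omega,\mathscr F,\{\mathscr F_t\},\mP)$ take Brownian motions $V,W$ of dimensions $n,m$, and Poisson random measures $N_1,N_2^\e$ with intensities $\dif t\,\nu_1(\dif u)$ and $\e^{-1}\dif t\,\nu_2(\dif u)$. These four noises are independent, and a tilde indicates compensation. Our signal is the slow-fast system
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif X^\e_t&=b_1(X^\e_t,Z^\e_t)\dif t+\sigma_1(X^\e_t,Z^\e_t)\dif V_t+\int f_1(X^\e_{t-},u)\tilde N_1(\dif t,\dif u),\\
\dif Z^\e_t&=\frac1\e b_2(X^\e_t,Z^\e_t)\dif t+\frac1{\sqrt\e}\sigma_2\,\dif W_t+\int f_2(u)\tilde N_2^\e(\dif t,\dif u),
\end{aligned}\right.
\end{equation}
started at $(x_0,z_0)\in\mR^n\times\mR^m$.

Let $\nu\neq0$ be a L\'evy measure on $\mU:=\mR^d\setminus\{0\}$. Conditionally on the signal, let $N$ be a Poisson random measure with intensity $\lambda(X^\e_t,Z^\e_t,u)\dif t\,\nu(\dif u)$, and let $B$ be an independent $d$-dimensional Brownian motion. One observes
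\begin{equation}\label{obs}
\begin{aligned}
Y^\e_t=B_t+\int_0^th(X^\e_s,Z^\e_s)\dif s&+\int_0^t\!\!\int_{|u|\leq1}u\,\big(N(\dif s,\dif u)-\dif s\,\nu(\dif u)\big)\\
&+\int_0^t\!\!\int_{|u|>1}u\,N(\dif s,\dif u).
\end{aligned}
\end{equation}
The filter of the slow component is $\pi^\e(\psi):=\mE[\psi(X^\e_T)\,|\,Y^\e_s,\ s\leq T]$. The homogenized filter $\pi^0(\psi)$ is the filter of the averaged model, evaluated on the actual observation (see Section \ref{fil}). We study the error
$$
\cE^\e:=\pi^\e(\psi)-\pi^0(\psi).
$$

We first review what is known. For Brownian observations, Kushner \cite{kus} proved convergence to the homogenized filter for jump-diffusion signals, without a rate. For diffusion signals with smooth coefficients, Imkeller-Namachchivaya-Perkowski-Yeong \cite{inpy} proved that
\begin{equation}\label{sqrt}
(\mE|\cE^\e|^p)^{1/p}\leq C_p\sqrt\e\qquad\text{for every }p\geq1,
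\end{equation}
and Beeson-Namachchivaya-Perkowski \cite{bnp} extended their approach to correlated noise. Upper bounds for observations in discrete time were given by Papavasiliou \cite{pap} and recently by Zhang-Zhou \cite{zz}. Observations with jumps were treated by Qiao \cite{q}, with an intensity that is a Borel function of the slow variable. There $\cE^\e$ is shown to converge weakly to zero, and \cite[Remark 5.4]{q} names the observed jumps as the obstacle to mean square convergence. The sequel \cite{q2} again obtains weak convergence for such observations. Outside filtering, Zheng-Honnappa-Glynn \cite{zhg} computed the correction of order $\e$ to the counts of a rapidly modulated Poisson process.

Two improvements of \cite{q} suggest themselves: to prove \eqref{sqrt}, and to let the intensity depend on the fast variable, as the drift $h$ already does. We show how far one can go in these directions.

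Under the hypotheses of \cite{q}, the estimate \eqref{sqrt} is false for every $p>2$. Proposition \ref{slow} gives a model satisfying these hypotheses in which the error is of order one with probability at least $c\,\e/\log^4(1/\e)$. It also shows that they imply no $L^p$ rate better than $\e^{1/p}$.

When the intensity depends on the fast variable, we find the exact rates. For this we require smooth data, an elliptic slow equation and a dissipative fast equation with additive noise (Assumptions 1--3), which in smoothness and additivity is more than \cite{q} asks. We also require a nondegeneracy condition (Assumption 4), and that $\nu(|u|>r)\sim c_\nu r^{-\alpha}$ as $r\downarrow0$ with $0<\alpha<2$ (Assumption 5). If $h$ does not depend on $z$, Theorem \ref{main} states that for $p\geq1$
\begin{equation}\label{table}
\mE|\cE^\e|^p\asymp
\begin{cases}
\e,&p>\alpha,\\
\e\log^2(1/\e),&p=\alpha,\\
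\big(\e\log(1/\e)\big)^{p/\alpha},&p<\alpha.
\end{cases}
\end{equation}
So the $L^p$ error is of order $\sqrt\e$ only for $p=2$. It is smaller for $p<2$ and larger for $p>2$. If moreover $\alpha>1$, we obtain the whole tail,
\begin{equation}\label{tail}
\mP(|\cE^\e|>r)\asymp\min\{1,\ \e r^{-\alpha}\log(1/r)\},\qquad 0<r\leq r_0,
\end{equation}
and Theorem \ref{limit} identifies the limit law of $\cE^\e/(\e\log(1/\e))^{1/\alpha}$ as an explicit mixture of $\alpha$-stable laws. The lower bounds in \eqref{table} and \eqref{tail} remain true when $\pi^0(\psi)$ is replaced by any statistic which knows the jump times only up to a precision $\Delta_\e\gg\e$.

Let us describe the method. Two observed jumps of sizes $u,u'$ at distance $\e s$ carry information on the autocovariance of the fast motion at lag $s$, and hence on the slow variable. The homogenized filter ignores this information and makes an error of order $|u||u'|$. We isolate these pairs in the chaos expansion of the unnormalized filter, a classical tool (cf. Ocone \cite{oco}). Its kernels are expanded with a corrector and an initial layer, as in \cite{ky,zfwl}. For the upper bounds, large pairs are estimated in $L^1$ and small pairs in a weighted $L^2$ space. For the lower bounds, we insert a pair into the observation and move one of its points. The logarithm comes from the tail of a product of two jumps. This effect was found by Davis-Resnick \cite{dr} for sample covariances, and it gives the same normalization in Jacod's analysis \cite{jac} of the Euler scheme. We have not found it in the literature on homogenized filters.

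Section \ref{pre} collects notation and three lemmas on iterated integrals. Section \ref{sig} expands the moments of the signal, and Section \ref{fil} transfers the expansion to the filters. The rates are proved in Section \ref{rat} and the limit law in Section \ref{lim}. Section \ref{exa} contains two examples, and Section \ref{con} lists what remains open.

Positive constants $c,C$ may change from line to line. They do not depend on $\e$, on the level $r$, or on the order $k$ of an iterated integral. The relation $A\asymp A'$ means $cA'\leq A\leq CA'$ for all small $\e$.

\section{Preliminary}\label{pre}

We use the following notation.

$(i)$ $\Cb$ is the space of smooth functions which are bounded with all their derivatives, and $\|\phi\|_k:=\max_{|\beta|\leq k}\sup|\partial^\beta\phi|$. For a function of $(x,z)$ put $\|\phi\|_\lin:=\sup|\phi(x,z)|/(1+|z|)$. For $w\geq0$ put $\varphi(w):=w\wedge w^2$.

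$(ii)$ $(\Omega_o,\mQ)$ is the canonical space of $\omega=(\bar B,N)$, where $\bar B$ is a $d$-dimensional Brownian motion on $[0,T]$ and $N$ is an independent Poisson random measure with intensity $\dif t\,\nu(\dif u)$. For $y\in[0,T]\times\mU$ we write $\omega+y:=(\bar B,N+\delta_y)$.

$(iii)$ The set of marks is the disjoint union $\mK:=\{1,\dots,d\}\sqcup\mU$. On $[0,T]\times\mK$ let $\mu:=\dif t\otimes(\text{counting measure}+\nu)$. Let $M$ be the martingale measure which equals $\dif\bar B^i$ on the mark $i$ and $\tilde N:=N-\mu$ on $\mU$. Put $\ell(i):=1$, and $\ell(u):=|u|\wedge1$ for $u\in\mU$, so that $\ell\in L^2(\mu)$. We abbreviate $\ell(u),\ell(u')$ to $\ell,\ell'$.

$(iv)$ $\mS_k$ is the set of $(y_1,\dots,y_k)$, $y_i=(t_i,u_i)$, with $0<t_1<\dots<t_k<T$. The gaps are $\tau_j:=t_{j+1}-t_j$, where $t_0:=0$ and $t_{k+1}:=T$. For $f\in L^2(\mS_k,\mu^{\otimes k})$, with norm $\|f\|$, let $J_k(f)$ be the iterated integral of $f$ against $M$. Integrals of different orders are orthogonal, and $\mE_\mQ J_k(f)^2=\|f\|^2$.

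$(v)$ For $1\leq j<k$, the \emph{$j$th link} is the pair $(y_j,y_{j+1})$. The $0$th link is the single point $y_1$. We write $[f]_j$ for the $L^2$ norm of $f$ in the variables outside the $j$th link. It is a function of that link.

\begin{lemma}\label{L1}
If $f\in L^2(\mS_k)$ vanishes unless the marks of the $j$th link lie in $\mU$, then $\mE_\mQ|J_k(f)|\leq4\int[f]_j$. Here each point of the link is integrated against $\mu$.
\end{lemma}
\begin{proof}
Take a finite partition of $[0,T]$ into intervals $I$, and finitely many disjoint sets $U$, each of which is a Brownian mark or a subset of $\mU$ of finite measure. Call the sets $I\times U$ cells. Replace $f$ by its mean on each product of cells with strictly increasing intervals, and by zero elsewhere. By the inequalities of Jensen and Minkowski, this does not increase $\int[f]_j$. Along a suitable refining sequence the new functions converge to $f$ in $L^2$. So we may assume that $f$ is such a step function. For $j\geq1$ we then have
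$$
J_k(f)=\sum_{A,A'}\tilde N(A)\tilde N(A')J_{k-2}(f_{A,A'}),
$$
where $f_{A,A'}$ is the section of $f$ at $y_j\in A$, $y_{j+1}\in A'$. The three factors depend on disjoint sets of times, so they are independent. Now use $\mE_\mQ|\tilde N(A)|\leq2\mu(A)$ and $\mE_\mQ|J_{k-2}(f_{A,A'})|\leq\|f_{A,A'}\|$. For $j=0$ the argument is the same with one cell.
\end{proof}

\begin{lemma}\label{L2}
Let $\vartheta$ be a deterministic function on $[0,T]\times\mK$ with $|\vartheta|\leq C_0\ell$. Then $\mE_\mQ[e^{J_1(\vartheta)}J_k(f)^2]\leq C^{k+1}\|f\|^2$ for $k\geq0$, where $C$ depends on $\vartheta$ only through $C_0$.
\end{lemma}
\begin{proof}
The exponential formula gives $\mE_\mQ e^{J_1(\vartheta)}\leq C$. Let $\mQ'$ be the probability with density proportional to $e^{J_1(\vartheta)}$. Under $\mQ'$, $\bar B$ is a Brownian motion with drift $\vartheta$, and $N$ is Poisson with intensity $e^\vartheta\mu\leq C\mu$. Thus $M$ is the sum of a $\mQ'$-martingale measure and a drift whose $\mu$-density is bounded by $C\ell\in L^2(\mu)$. By the It\^o isometry and the Cauchy-Schwarz inequality, $\mE_{\mQ'}(\int H\dif M)^2\leq C\,\mE_{\mQ'}\int H^2\dif\mu$ for predictable $H$. Apply this $k$ times.
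\end{proof}

\begin{lemma}\label{ins}
Let $(y,y')$ be a random element of $\mS_2$ with marks in $\mU$, independent of $\omega\sim\mQ$. Suppose that its density $g$ and its marginal densities $g_1,g_2$ are bounded. If $\omega+y'$ or $\omega+y+y'$ has probability at least $\eta$ of lying in an event $A\subset\Omega_o$, then
$$
\mQ(A)\geq\eta^2\big(1+\|g_1+g_2\|^2+\|g\|^2\big)^{-1}.
$$
\end{lemma}
\begin{proof}
By the multivariate Mecke equation \cite[Chapter 4]{lp}, the laws of $\omega+y'$ and $\omega+y+y'$ have the $\mQ$-densities
$$
\int g_2\,\dif N=1+J_1(g_2),\qquad\iint g\,\dif N\dif N=1+J_1(g_1+g_2)+J_2(g).
$$
The claim follows from the Cauchy-Schwarz inequality and $\|g_2\|\leq\|g_1+g_2\|$.
\end{proof}

In particular these laws are absolutely continuous. Random variables on $\Omega_o$ can therefore be evaluated at $\omega+y'$ and $\omega+y+y'$ without regard to versions.

\section{Expansion of the system (\ref{sys})}\label{sig}

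This section expands the joint moments of the signal at finitely many times, which may be close to each other.

\subsection{The slow-fast equation}
We impose the following conditions.

\medskip\noindent{\bf Assumption 1.} $b_1,\sigma_1\in\Cb$, and $\sigma_1\sigma_1^T$ is uniformly positive definite. There is a bounded $L_1\in L^2(\nu_1)$ such that $\|f_1(\cdot,u)\|_k\leq C_kL_1(u)$ for all $k$ and $u$.

\medskip\noindent{\bf Assumption 2.} $b_2$ is smooth, its derivatives of positive order are bounded, and $\sup_x|b_2(x,0)|<\infty$. For some $\gamma>0$,
$$
\langle z_1-z_2,b_2(x,z_1)-b_2(x,z_2)\rangle\leq-2\gamma|z_1-z_2|^2.
$$
Moreover, $\sigma_2$ is a constant matrix and $f_2\in L^2(\nu_2)$.

\medskip
The system \eqref{sys} then has a unique strong solution. Let $P^\e_t$ be its semigroup. The generator is $\cL_1+\e^{-1}\cL_2$, where $\cL_1$ acts on $x$ and $\cL_2$ acts on $z$. Taylor's formula for the jump term gives
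\begin{equation}\label{gen}
\|\cL_1\phi\|_k\leq C_k\|\phi\|_{k+2},\qquad\|\cL_1\phi\|_\lin\leq C\max_{|\beta|\leq2}\|\partial_x^\beta\phi\|_\lin.
\end{equation}
Since $2\langle z,b_2(x,z)\rangle\leq-\gamma|z|^2+C$, the It\^o formula yields $\mE|Z^\e_t|^2\leq e^{-\gamma t/\e}|z|^2+C$ for every initial point $(x,z)$. Hence $\|P^\e_t\phi\|_\lin\leq C\|\phi\|_\lin$.

\subsection{The frozen fast equation}
Let $Z^{x,z}$ solve the second equation of \eqref{sys} with $\e=1$, with $X^\e$ replaced by the constant $x$, and with initial value $z$. It satisfies the same moment bound, and $|Z_s^{x,z}-Z_s^{x,z'}|\leq e^{-2\gamma s}|z-z'|$. So its law converges to a unique invariant probability $\bar p(x,\dif z)$, whose second moment is bounded in $x$. Set
$$
\cT_s\phi(x,z):=\mE\phi(x,Z^{x,z}_s),\quad\Pi\phi(x)=\bar\phi(x):=\int\phi(x,z)\bar p(x,\dif z),\quad R_s:=\cT_s-\Pi.
$$
These operators commute with multiplication by functions of $x$. We have $\Pi R_s=0$, and $R_s$ annihilates functions of $x$. By the moment bounds,
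\begin{equation}\label{lin}
\|\Pi\phi\|_0+\|R_s\phi\|_\lin\leq C\|\phi\|_\lin.
\end{equation}

\begin{lemma}\label{fast}
Under Assumption 2, for $\phi\in\Cb$ we have $\Pi\phi\in\Cb$ and, uniformly in $s\geq0$,
\begin{gather*}
\|\Pi\phi\|_k+\|R_s\phi\|_k\leq C_k\|\phi\|_k,\qquad\|\nabla_zR_s\phi\|_k\leq C_ke^{-\gamma s}\|\phi\|_{k+1},\\
\|\partial_x^\beta R_s\phi\|_\lin\leq C_\beta e^{-\gamma s}\|\phi\|_{|\beta|+1}.
\end{gather*}
\end{lemma}
\begin{proof}
Because the noise is additive, the derivatives of $Z=Z^{x,z}$ in $(x,z)$ solve, path by path,
$$
\frac{\dif}{\dif s}\partial^\beta Z_s=\nabla_zb_2(x,Z_s)\partial^\beta Z_s+F_\beta(s),\qquad|\beta|\geq1.
$$
Here $F_\beta$ is a polynomial with bounded coefficients in the derivatives of orders $1,\dots,|\beta|-1$. If $\beta$ contains a $z$-derivative, then so does a factor of each monomial. The propagator of the linear part over a time $s$ has norm at most $e^{-2\gamma s}$. By induction $|\partial^\beta Z_s|\leq C_\beta$, and $|\partial^\beta Z_s|\leq C_\beta e^{-\gamma s}$ if $\beta$ contains a $z$-derivative. The chain rule gives
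$$
\|\cT_s\phi\|_k\leq C_k\|\phi\|_k,\qquad\|\nabla_z\cT_s\phi\|_k\leq C_ke^{-\gamma s}\|\phi\|_{k+1}.
$$
Now apply $\partial^\beta_x$ to $(\cT_{s+s'}\phi-\cT_s\phi)(x,z)=\mE[\cT_s\phi(x,Z_{s'})-\cT_s\phi(x,z)]$. One term is the increment of $\partial_x^\beta\cT_s\phi$ between $z$ and $Z_{s'}$. Each other term is a derivative of $\nabla_z\cT_s\phi$ times bounded factors. Since $\mE|Z_{s'}-z|\leq C(1+|z|)$, we obtain
$$
\|\partial_x^\beta(\cT_{s+s'}\phi-\cT_s\phi)\|_\lin\leq C_\beta e^{-\gamma s}\|\phi\|_{|\beta|+1}.
$$
So $\cT_s\phi\to\Pi\phi$ locally uniformly with all derivatives. Letting $s'\to\infty$ finishes the proof.
\end{proof}

\subsection{The averaged equation}
Let $X^0$ solve the first equation of \eqref{sys} with $b_1,\sigma_1$ replaced by $\bar b_1$ and $(\Pi(\sigma_1\sigma_1^T))^{1/2}$. These functions are in $\Cb$ by Lemma \ref{fast} and ellipticity. The generator of $X^0$ is $\bar\cL=\Pi\cL_1$, and we write $\bar P_t$ for its semigroup. For such coefficients the solution is smooth in its initial point, and the moments of its derivatives are bounded uniformly in this point and in $t\leq T$ (\cite[Section 3]{kun}). Consequently $\|\bar P_tg\|_k\leq C_k\|g\|_k$ and $\partial_t\bar P_tg=\bar\cL\bar P_tg$ for $g\in\Cb(\mR^n)$ and $t\leq T$.

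\begin{lemma}\label{one}
Put $A^\e_t:=\bar P_t\Pi+R_{t/\e}$. Under Assumptions 1--2,
$$
\|P^\e_t\phi-A^\e_t\phi\|_\lin\leq C\e\|\phi\|_5,\qquad\phi\in\Cb,\quad0\leq t\leq T.
$$
\end{lemma}
\begin{proof}
Let $v_t:=\bar P_t\Pi\phi$ and $\chi_t:=\int_0^\infty R_s\cL_1v_t\,\dif s$. Since $\cL_2R_s=\partial_sR_s$, we have $\cL_2\chi_t=\bar\cL v_t-\cL_1v_t$. Therefore $U_t:=A^\e_t\phi+\e\chi_t$ satisfies $U_0=\phi+\e\chi_0$ and
$$
(\partial_t-\cL_1-\e^{-1}\cL_2)U_t=-\cL_1R_{t/\e}\phi+\e(\partial_t-\cL_1)\chi_t.
$$
By \eqref{gen} and Lemma \ref{fast}, the right side has $\|\cdot\|_\lin$ norm at most $C(e^{-\gamma t/\e}+\e)\|\phi\|_5$, and $\|\chi_t\|_\lin\leq C\|\phi\|_5$. Apply the It\^o formula to $U_{t-s}(X^\e_s,Z^\e_s)$, $0\leq s\leq t$. The local martingale is a martingale, because $\nabla_zU$ is bounded and $|\nabla_xU|\leq C(1+|z|)$. This gives
$$
\|P^\e_tU_0-U_t\|_\lin\leq C\|\phi\|_5\int_0^t(e^{-\gamma s/\e}+\e)\dif s\leq C\e\|\phi\|_5,
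$$
and the lemma follows.
\end{proof}

Take $0<t_1<\dots<t_k<T$, $\phi_1,\dots,\phi_k\in\Cb(\mR^{n+m})$ and $\psi\in\Cb(\mR^n)$. Regarding functions as multiplication operators, put
\begin{align*}
m^\e&:=\mE\Big[\psi(X^\e_T)\prod_i\phi_i(X^\e_{t_i},Z^\e_{t_i})\Big]=P^\e_{\tau_0}\phi_1P^\e_{\tau_1}\cdots\phi_kP^\e_{\tau_k}\psi(x_0,z_0),\\
m^0&:=\mE\Big[\psi(X^0_T)\prod_i\bar\phi_i(X^0_{t_i})\Big]=\bar P_{\tau_0}\bar\phi_1\bar P_{\tau_1}\cdots\bar\phi_k\bar P_{\tau_k}\psi(x_0).
\end{align*}
For $1\leq j<k$, let $q_j$ be the last expression with the factor $\bar\phi_j\bar P_{\tau_j}\bar\phi_{j+1}$ replaced by multiplication by $\Pi(\phi_jR_{\tau_j/\e}\phi_{j+1})$. Let $q_0$ be obtained by replacing $\bar P_{\tau_0}\bar\phi_1$ by multiplication by $(R_{\tau_0/\e}\phi_1)(\cdot,z_0)$.

\begin{theorem}\label{mom}
Suppose Assumptions 1--2, and put $\mathcal N:=\|\psi\|_5\prod_i\|\phi_i\|_5$. Then $|q_j|\leq C^{k+1}\mathcal Ne^{-\gamma\tau_j/\e}$, and
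$$
\Big|m^\e-m^0-\sum_{j=0}^{k-1}q_j\Big|\leq C^{k+1}\mathcal N\Big(\e+\sum_{0\leq i<j<k}e^{-\gamma(\tau_i+\tau_j)/(2\e)}\Big).
$$
\end{theorem}
\begin{proof}
In $m^\e$ replace $P^\e$ by $A^\e$ one factor at a time, beginning on the right. The operators to the right of the current factor are bounded for $\|\cdot\|_5$, and those to its left are bounded for $\|\cdot\|_\lin$. By Lemma \ref{one} the total error is at most $C^{k+1}\mathcal N\e$.

Next expand each $A^\e$ as $\bar P\Pi+R$. Since $R_s\psi=0$, at most $2^k$ products remain. The product without $R$ is $m^0$, and the products with one $R$ are the $q_j$. Suppose that a product contains $R_{\tau_j/\e}$. Use $\|\cdot\|_5$ to the right of this factor, the bound $\|R_s\phi\|_\lin\leq Ce^{-\gamma s}\|\phi\|_1$ for the factor itself, and \eqref{lin} to its left. This bounds the product by $C^{k+1}\mathcal Ne^{-\gamma\tau_j/\e}$. If it contains two factors $R$, take the geometric mean of the two bounds.
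\end{proof}

\section{Nonlinear filtering problems}\label{fil}

We now define the two filters and expand their difference. The observation \eqref{obs} is subject to the following condition.

\medskip\noindent{\bf Assumption 3.} $h\in\Cb$, and $\lambda\geq\hat l$ for a constant $\hat l\in(0,1]$. There is $a\in\Cb(\mR^{n+m})$ such that
$$
\|\lambda(\cdot,\cdot,u)-1-\ell(u)a\|_k\leq C_k\ell(u)^2,\qquad k\geq0,\quad u\in\mU.
$$

A typical case is $\lambda=e^{\ell(u)a(x,z)}$, where the signal governs the tempering of the jumps. From now on $\psi\in\Cb(\mR^n)$ is fixed, and constants may depend on it.

Observing $Y^\e$ is equivalent to observing $\omega=(\bar B,N)$ with $\bar B=B+\int_0^\cdot h\,\dif s$. For this reason the small jumps in \eqref{obs} are compensated with $\nu$, whereas \cite{q} uses $\lambda\nu$. The two conventions differ by a change of $h$. They agree when $\nu$ and $\lambda$ are symmetric in $u$, as in both examples of Section \ref{exa}.

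Put $\theta_i:=h^i$ for $i\leq d$ and $\theta_u:=\lambda(\cdot,\cdot,u)-1$ for $u\in\mU$. Then $\|\theta_u\|_5\leq C\ell(u)$ on $\mK$. Given the signal, the law of $\omega$ has the $\mQ$-density
$$
\Lambda^\e=\exp\Big\{\int h\,\dif\bar B-\frac12\int|h|^2\dif t+\int\log\lambda\,\dif\tilde N+\iint(\log\lambda-\lambda+1)\dif\nu\,\dif t\Big\},
$$
where $h,\lambda$ are evaluated at $(X^\e_t,Z^\e_t)$. Define $\Lambda^0$ in the same way from $\bar h,\bar\lambda$ and $X^0$. Let $\bE$ denote integration over the signal with $\omega$ fixed. For $\e\geq0$ set
$$
\rho^\e(\psi):=\bE[\psi(X^\e_T)\Lambda^\e],\qquad\hat\bE^\e[\,\cdot\,]:=\frac{\bE[\,\cdot\,\Lambda^\e]}{\rho^\e(1)},\qquad\pi^\e(\psi):=\hat\bE^\e\psi(X^\e_T).
$$
By the Bayes formula, $\pi^\e(\psi)$ is the filter for $\e>0$. For $\e=0$ this defines the homogenized filter. Both are functions on $\Omega_o$. The law of the observation is $\mP_\e:=\rho^\e(1)\mQ$, with expectation $\mE_\e$. Writing $\varrho^\e:=\rho^\e-\rho^0$, we have
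\begin{equation}\label{quot}
\cE^\e=\frac{\varrho^\e(\psi)-\pi^0(\psi)\varrho^\e(1)}{\rho^\e(1)}.
\end{equation}
Removing the denominator by the H\"older inequality would cost a power of $\e$. We keep it in the norm
$$
\|\xi\|_*^2:=\mE_\mQ\big[\big(1+\rho^\e(1)^{-1}\big)\xi^2\big].
$$

\begin{lemma}\label{star}
Under Assumptions 1--3, $\|J_k(f)\|_*\leq C^{k+1}\|f\|$.
\end{lemma}
\begin{proof}
We have $|\log\lambda|\leq C\ell$ and $|\log\lambda-\lambda+1|\leq C\ell^2$. By the Jensen inequality, $\rho^\e(1)^{-1}\leq\exp(-\bE\log\Lambda^\e)\leq Ce^{J_1(\vartheta)}$, where $\vartheta(t,i):=-\bE h^i(X^\e_t,Z^\e_t)$ and $\vartheta(t,u):=-\bE\log\lambda(X^\e_t,Z^\e_t,u)$. This function is deterministic and $|\vartheta|\leq C\ell$, so Lemma \ref{L2} applies.
\end{proof}

Let $q_{k,j}$ be the function on $\mS_k$ obtained from $q_j$ by taking $\phi_i=\theta_{u_i}$. By Theorem \ref{mom},
\begin{equation}\label{qb}
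|q_{k,j}|\leq C^ke^{-\gamma\tau_j/\e}\prod_i\ell(u_i).
\end{equation}

\begin{proposition}\label{exp}
Under Assumptions 1--3,
$$
\Big\|\varrho^\e(\psi)-\sum_{k\geq1}\sum_{j=0}^{k-1}J_k(q_{k,j})\Big\|_*\leq C\e,\qquad\|\varrho^\e(\psi)\|_*\leq C\sqrt\e.
$$
If $h$ does not depend on $z$, then $q_{k,j}$ vanishes unless the marks of the $j$th link lie in $\mU$.
\end{proposition}
\begin{proof}
For a fixed signal, $\Lambda^\e$ is the stochastic exponential of $\int\theta_u(X^\e_t,Z^\e_t)\dif M$. Its $k$th chaos kernel is $\prod_i\theta_{u_i}(X^\e_{t_i},Z^\e_{t_i})$. Hence the kernels of $\rho^\e(\psi)$ and $\rho^0(\psi)$ are $m^\e$ and $m^0$ with $\phi_i=\theta_{u_i}$. The time simplex has volume $T^k/k!$, and integration over an exponentially damped gap contributes a factor $C\e$. So Theorem \ref{mom} gives
$$
\|q_{k,j}\|\leq\frac{C^k\sqrt\e}{\sqrt{k!}},\qquad\Big\|m^\e-m^0-\sum_jq_{k,j}\Big\|\leq\frac{C^{k+1}\e}{\sqrt{k!}}.
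$$
Now sum over $k$ using Lemma \ref{star}. The last assertion holds because $R_sg=0$ and $\Pi(gR_s\phi)=0$ for $g=g(x)$.
\end{proof}

The next lemma separates large pairs from small ones.

\begin{lemma}\label{split}
Suppose Assumptions 1--3. Let $f\in L^2(\mS_k)$ vanish unless the marks of the $j$th link lie in $\mU$. Suppose that $[f]_j\leq\eta\,w\,e^{-\gamma\tau_j/(2\e)}$, where $\eta$ is a constant and $w\geq0$ is a function of these marks. For $r>0$ put $\Phi:=\e\int\varphi(w/r)$, each mark being integrated against $\nu$. Then $J_k(f)=\xi_1+\xi_2$ with
$$
\mE_\mQ|\xi_1|\leq C\eta r\Phi,\qquad\|\xi_2\|_*\leq C^k\eta r\Phi^{1/2}.
$$
\end{lemma}
\begin{proof}
Take $\xi_1=J_k(f1_{\{w>r\}})$ and $\xi_2=J_k(f1_{\{w\leq r\}})$, and apply Lemmas \ref{L1} and \ref{star}. In both cases the integral over the times of the link is at most $C\e$.
\end{proof}

Finally, we introduce the quantity which governs the error. Let
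$$
\kappa_s:=\Pi(aR_sa),\qquad\Gamma(t,s):=\hat\bE^0\big[\big(\psi(X^0_T)-\pi^0(\psi)\big)\kappa_s(X^0_t)\big].
$$
Thus $\kappa_s(x)$ is the autocovariance at lag $s$ of $a(x,\cdot)$ along the stationary frozen fast process. The random field $\Gamma$ is a posterior covariance in the averaged model. By Lemma \ref{fast}, $|\kappa_s|+|\Gamma(t,s)|\leq Ce^{-\gamma s}$.

\section{Convergence rates of nonlinear filterings}\label{rat}

We prove an upper and a lower bound for a general L\'evy measure, and then match them for measures of stable type.

\subsection{The upper bound}
Put
$$
\Theta_1(r):=\int\varphi(\ell/r)\,\dif\nu,\qquad\Theta(r):=\iint\varphi(\ell\ell'/r)\,\nu(\dif u)\nu(\dif u').
$$

\begin{proposition}\label{up}
Under Assumptions 1--3, $\mE_\e|\cE^\e|^2\leq C\e$. If in addition $h$ does not depend on $z$, then
$$
\mE_\e\varphi(|\cE^\e|/r)\leq C\e\,\Theta(r),\qquad\e\leq r\leq1.
$$
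\end{proposition}
\begin{proof}
By \eqref{quot}, $\mE_\e|\cE^\e|^2\leq C\|\varrho^\e(\psi)\|_*^2+C\|\varrho^\e(1)\|_*^2\leq C\e$.

Now let $h=h(x)$. By \eqref{qb}, Lemma \ref{split} applies to $q_{k,j}$ with $\eta=C^k/\sqrt{k!}$, where $w=\ell\ell'$ for $j\geq1$ and $w=\ell$ for $j=0$. Since $\varphi(\ell\ell'/r)\geq\ell'^2\varphi(\ell/r)$, we have $\Theta_1\leq C\Theta$. Summing in Proposition \ref{exp}, for $\psi$ and for $1$, we find $\Xi_1,\Xi_2\geq0$ with
$$
|\cE^\e|\leq\frac{\Xi_1+\Xi_2}{\rho^\e(1)},\qquad\mE_\mQ\Xi_1\leq Cr\e\Theta(r),\qquad\|\Xi_2\|_*^2\leq Cr^2\e\Theta(r)+C\e^2.
$$
The inequality $\varphi(w_1+w_2)\leq2w_1+4w_2^2$ yields
$$
\mE_\e\varphi(|\cE^\e|/r)\leq\frac2r\mE_\mQ\Xi_1+\frac4{r^2}\|\Xi_2\|_*^2\leq C\e\Theta(r)+C\frac{\e^2}{r^2}.
$$
For $\e\leq r\leq1$ we have $\e^2/r^2\leq\e/r\leq\e\Theta(r)/\Theta(1)$, which ends the proof.
\end{proof}

\subsection{The lower bound}
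For $y=(t,u)$ and $y'=(t',u')$ in $[0,T]\times\mU$ set
$$
D_{y,y'}F:=F(\omega+y+y')-F(\omega+y)-F(\omega+y')+F(\omega).
$$
Write $a^\e_t:=a(X^\e_t,Z^\e_t)$ for $\e>0$, and $a^0_t:=\bar a(X^0_t)$. For $\e\geq0$ let $\psi^\e:=\psi(X^\e_T)-\pi^\e(\psi)$ and
$$
\Upsilon^\e(t,t'):=\hat\bE^\e\big[\psi^\e\,(a^\e_t-\hat\bE^\e a^\e_t)(a^\e_{t'}-\hat\bE^\e a^\e_{t'})\big].
$$

\begin{lemma}\label{diff}
Suppose Assumptions 1--3.

(i) For $\e\geq0$, $|D_{y,y'}\pi^\e(\psi)-\ell\ell'\,\Upsilon^\e(t,t')|\leq C\ell\ell'(\ell+\ell')$.

(ii) For $0<t<T$ and $s>0$, in $\mQ$-probability as $\e\to0$,
$$
\Upsilon^\e(t,t+\e s)\to\Upsilon^0(t,t)+\Gamma(t,s),\qquad\Upsilon^0(t,t+\e s)\to\Upsilon^0(t,t).
$$
\end{lemma}
\begin{proof}
(i) Adding $y$ multiplies $\Lambda^\e$ by $1+\theta\geq\hat l$, where $\theta=\ell a^\e_t+O(\ell^2)$. Likewise $y'$ contributes a factor $1+\theta'$. Let $A_1,A_2,A_3$ be the $\hat\bE^\e$-means of $\theta,\theta',\theta\theta'$, and let $B_1,B_2,B_3$ be the means of the same variables multiplied by $\psi^\e$. Then
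$$
D_{y,y'}\pi^\e(\psi)=\frac{B_1+B_2+B_3}{1+A_1+A_2+A_3}-\frac{B_1}{1+A_1}-\frac{B_2}{1+A_2}.
$$
The denominators are at least $\hat l^2$. The quantities with indices $1,2,3$ are $O(\ell)$, $O(\ell')$, $O(\ell\ell')$, respectively. So the right side is $B_3-A_1B_2-A_2B_1+O(\ell\ell'(\ell+\ell'))$, which gives (i).

(ii) Let $t'=t+\e s$ and $\phi,\phi'\in\{1,a\}$. We claim that in $L^2(\mQ)$
$$
\bE\big[\psi(X^\e_T)\phi(X^\e_t,Z^\e_t)\phi'(X^\e_{t'},Z^\e_{t'})\Lambda^\e\big]\to\bE\big[\psi(X^0_T)\big(\bar\phi\bar\phi'+\Pi(\phi R_s\phi')\big)(X^0_t)\Lambda^0\big].
$$
The $k$th chaos kernel of the left side is a moment $m^\e$ at $k+2$ times. If all $t_i\neq t$, the only gap which tends to zero is $t'-t$. By Theorem \ref{mom} and the stochastic continuity of $X^0$, the kernel converges to that of the right side. It is bounded by $C^{k+1}\prod_i\ell(u_i)$, so dominated convergence proves the claim. The same holds with $1$ in place of $\psi$.

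The function $\Pi(\phi R_s\phi')$ equals $\kappa_s$ if $\phi=\phi'=a$, and is zero otherwise. Expanding $\Upsilon^\e$ in these moments gives the first limit. The second follows from the stochastic continuity of $X^0$.
\end{proof}

A lower bound needs a nondegeneracy condition.

\medskip\noindent{\bf Assumption 4.} $\Gamma\neq0$ on a set of positive $\mQ\otimes\dif t\otimes\dif s$ measure.

\begin{remark}\label{nd}
Since $\Gamma$ is continuous in probability, it suffices that $\mQ(\Gamma(T,s)\neq0)>0$ for one $s$. Now $\Gamma(T,s)$ is the covariance of $\psi$ and $\kappa_s$ under the measure $\pi^0$, which is equivalent to the law of $X^0_T$. So whenever some $\kappa_s(X^0_T)$ is not a.s. constant, Assumption 4 holds for $\psi=\kappa_s$.
\end{remark}

For $\Delta>0$, let $N^\Delta$ be obtained from $N$ by moving every atom $(t,u)$ to $(\Delta\lceil t/\Delta\rceil,u)$. We call a family $(F^\e)$ of real random variables \emph{coarse} if $F^\e$ is a measurable function of $(\bar B,N^{\Delta_\e})$ and $\Delta_\e/\e\to\infty$. Such a statistic may use the whole continuous part of the observation, all jump sizes, and full knowledge of the model and of $\e$. Every function of the samples $Y^\e_{j\Delta_\e}$ is of this form.

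\begin{proposition}\label{low}
Suppose Assumptions 1--4. Let $F^\e=\pi^0(\psi)$, or let $(F^\e)$ be coarse. There are $\e_0,\ell_0,c,C_1>0$ such that for $\e\leq\e_0$ and $r>0$
$$
\mP_\e\big(|\pi^\e(\psi)-F^\e|>r\big)\geq\frac{c\,v(r)}{v(r)+\nu(\ell>r)+1/\e},
$$
where $v(r):=(\nu\otimes\nu)\{\ell\leq\ell_0,\ \ell'\leq\ell_0,\ \ell\ell'>C_1r\}$.
\end{proposition}
\begin{proof}
{\bf Step 1.} We choose three random points.

Since $\Gamma(t,s)\to0$ as $s\to\infty$, Assumption 4 implies that $\Gamma$ is not a.e. constant in $s$. Hence there are $T_1<T$, $K<\infty$ and $\eta\in(0,1)$ with the following property. If $\omega\sim\mQ$, $t$ is uniform on $(0,T_1)$, and $s,\tilde s$ are uniform on $(0,K)$, all independent, then with probability at least $5\eta$
\begin{equation}\label{good}
|\Gamma(t,s)-\Gamma(t,\tilde s)|>3\eta\quad\text{and}\quad\rho^0(1)>2\eta.
\end{equation}
Put $C_1:=4/\eta$. Choose $\ell_0$ so that the bound in Lemma \ref{diff}(i) is at most $\eta\ell\ell'/4$ for $\ell,\ell'\leq\ell_0$. We may assume $v(r)>0$. Independently of the rest, draw $(u,u')$ from the normalized restriction of $\nu\otimes\nu$ to the set defining $v(r)$. Put
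$$
y:=(t,u),\qquad y':=(t+\e s,u'),\qquad\tilde y:=(t+\e\tilde s,u').
$$

{\bf Step 2.} We show that the filter distinguishes $y'$ from $\tilde y$, while $F^\e$ does not.

Let $\mathcal D:=D_{y,y'}-D_{y,\tilde y}$, that is,
$$
\mathcal DF=F(\omega+y+y')-F(\omega+y')-F(\omega+y+\tilde y)+F(\omega+\tilde y).
$$
Lemma \ref{diff} gives
$$
\Big|\frac{\mathcal D\pi^\e(\psi)}{\ell\ell'}-\Gamma(t,s)+\Gamma(t,\tilde s)\Big|\leq\frac\eta2+o(1),\qquad\frac{|\mathcal D\pi^0(\psi)|}{\ell\ell'}\leq\frac\eta2+o(1).
$$
The terms $o(1)$ tend to zero in probability. They do not involve the marks, so they do not depend on $r$. If $(F^\e)$ is coarse, then $\mathcal DF^\e=0$ unless a grid point separates $y'$ from $\tilde y$, an event of probability at most $C(\e/\Delta_\e+\e)$. Finally, $\rho^\e(1)\to\rho^0(1)$ in $L^2(\mQ)$. Together with \eqref{good}, this shows that for $\e\leq\e_0$, with probability at least $4\eta$,
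$$
|\mathcal D(\pi^\e(\psi)-F^\e)|>\eta\ell\ell'>4r\quad\text{and}\quad\rho^\e(1)>\eta.
$$

{\bf Step 3.} We remove the added points.

Adding a point multiplies $\rho^\e(1)$ by at least $\hat l$. So on the last event one of the four configurations in $\mathcal D$ belongs to
$$
A:=\{|\pi^\e(\psi)-F^\e|>r,\ \rho^\e(1)>\eta\hat l^2\}.
$$
One of the four does so with probability at least $\eta$. Since $(y,y')$ and $(y,\tilde y)$ have the same law, Lemma \ref{ins} applies. Both marks satisfy $\ell,\ell'>r$, and therefore
$$
\|g\|^2\leq\sup g=\frac1{T_1K\e\,v(r)},\qquad\|g_i\|^2\leq\sup g_i\leq\frac{\nu(\ell>r)}{T_1v(r)}.
$$
It remains to note that $\mP_\e(A)\geq\eta\hat l^2\,\mQ(A)$.
\end{proof}

\subsection{The exact rates}
The two bounds match when the small jumps are of stable type.

\medskip\noindent{\bf Assumption 5.} There are $\alpha\in(0,2)$ and $c_\nu\in(0,\infty)$ such that $r^\alpha\nu(|u|>r)\to c_\nu$ as $r\downarrow0$.

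\medskip
Integration by parts then gives, as $r\downarrow0$,
\begin{equation}\label{kar}
\int_{\ell>r}\ell^\alpha\dif\nu\sim\alpha c_\nu\log(1/r),\qquad\int_{\ell\leq r}\ell^2\dif\nu\leq Cr^{2-\alpha}.
\end{equation}
Put $\delta_\e:=(\e\log(1/\e))^{1/\alpha}$. We can now state the first main result.

\begin{theorem}\label{main}
Suppose Assumptions 1--5.

(i) $\mE_\e|\cE^\e|^p\asymp\e$ for every $p\geq2$.

(ii) If $h$ does not depend on $z$, then for every $p\geq1$
$$
\mE_\e|\cE^\e|^p\asymp\begin{cases}\e,&p>\alpha,\\ \e\log^2(1/\e),&p=\alpha,\\ \delta_\e^{\,p},&p<\alpha.\end{cases}
$$

(iii) If $h$ does not depend on $z$ and $\alpha>1$, there is $r_0>0$ such that, uniformly in $0<r\leq r_0$,
$$
\mP_\e(|\cE^\e|>r)\asymp\min\{1,\ \e r^{-\alpha}\log(1/r)\}.
$$

(iv) All these lower bounds hold with $\cE^\e$ replaced by $\pi^\e(\psi)-F^\e$, for any coarse family $(F^\e)$.
\end{theorem}
\begin{proof}
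{\bf Step 1.} We prove the lower bounds.

For small $w$ we have $\nu(w<\ell'\leq\ell_0)\geq c_\nu w^{-\alpha}/2$. By \eqref{kar}, there is $r_0\in(0,1/2)$ such that for $r\leq r_0$
$$
v(r)\geq cr^{-\alpha}\int_{Cr<\ell\leq\ell_0}\ell^\alpha\dif\nu\geq cr^{-\alpha}\log(1/r)\geq c\,\nu(\ell>r).
$$
So Proposition \ref{low} gives the lower bound in (iii), for every $h$ and every $\alpha\in(0,2)$, and for coarse families as well. Multiply it by $pr^{p-1}$ and integrate. The two terms of the minimum meet at $r\asymp\delta_\e$, so the result is of order
$$
\delta_\e^{\,p}+\e\int_{\delta_\e}^{r_0}r^{p-1-\alpha}\log(1/r)\,\dif r.
$$
This has the orders listed in (ii). All lower bounds follow, including (iv).

{\bf Step 2.} We prove the upper bounds.

Since $|\cE^\e|\leq2\|\psi\|_0$, the bound in (i) follows from Proposition \ref{up}. Let $h=h(x)$. The same proposition gives $\mP_\e(|\cE^\e|>r)\leq C\e\Theta(r)$ for $\e\leq r\leq1$. Note that $\Theta(r)=\int\Theta_1(r/\ell)\dif\nu$. If $\alpha>1$, integration by parts and \eqref{kar} give
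\begin{equation}\label{th}
\Theta_1(r)\leq C(r^{-\alpha}\wedge r^{-2})\quad(r>0),\qquad\Theta(r)\leq Cr^{-\alpha}\log(e/r)\quad(r\leq1).
\end{equation}
This proves (iii), the range $r<\e$ being trivial. Integrating the tail proves (ii) for $\alpha>1$.

In the same way, for $r\leq1$, $\Theta(r)\leq Cr^{-1}\log^2(e/r)$ if $\alpha=1$, and $\Theta(r)\leq C/r$ if $\alpha<1$. For $p>1$, integration of the tail gives $\mE_\e|\cE^\e|^p\leq C\e$. For $p=1$ use $w\leq\e+\e\varphi(w/\e)$, which gives $\mE_\e|\cE^\e|\leq\e+C\e^2\Theta(\e)$. This is the required bound in both cases.
\end{proof}

\section{The limit law of the error}\label{lim}

Throughout this section Assumption 5 holds with $1<\alpha<2$, and $\delta:=\delta_\e$. Thus $\e/\delta\to0$ and $\e\delta^{-\alpha}=1/\log(1/\e)\to0$. Set
$$
\Psi_\alpha(\xi):=\int_0^\infty(e^{\ii\xi w}-1-\ii\xi w)\frac{\alpha\,\dif w}{w^{1+\alpha}}.
$$
This is the characteristic exponent of a centred $\alpha$-stable law without negative jumps. It is positively homogeneous of degree $\alpha$.

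For an integer $L$, divide $(0,T]$ into $L$ equal intervals $I_l$, and $(0,L]$ into the intervals $I'_i:=((i-1)/L,i/L]$. Define
$$
D^\e_{l,i}:=\delta^{-1}J_2\big(\ell\ell'\,1\{u,u'\in\mU,\ t,t'\in I_l,\ (t'-t)/\e\in I'_i\}\big).
$$
For a step function $g=\sum g_{l,i}1_{I_l\times I'_i}$ put
$$
D^\e(g):=\sum_{l,i}g_{l,i}D^\e_{l,i},\qquad\mathcal I(g):=c_\nu^2\int_0^T\!\!\int_0^\infty\Psi_\alpha(g(t,s))\,\dif s\,\dif t.
$$
The second formula defines a continuous functional on $L^\alpha(\dif t\,\dif s)$. The following lemma is a version in continuous time of the limit theorem for products in \cite{dr}. We prove it by the exponential martingale method of \cite[Chapter VIII]{js}.

\begin{lemma}\label{st}
Let the $g_{l,i}$ be real random variables on $\Omega_o$, and let $\Xi\in L^1(\mQ)$. Then $\mE_\mQ[\Xi e^{\ii D^\e(g)}]\to\mE_\mQ[\Xi e^{\mathcal I(g)}]$ as $\e\to0$.
\end{lemma}
\begin{proof}
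{\bf Step 1.} We study the exponent
$$
\Psi(\xi):=\int(e^{\ii\xi\ell}-1-\ii\xi\ell)\dif\nu=\int_0^1\ii\xi(e^{\ii\xi w}-1)\nu(\ell>w)\dif w.
$$
The last expression shows that $|\Psi(\xi)|\leq C(\xi^2\wedge|\xi|^\alpha)$. By dominated convergence, $b^{-\alpha}\Psi(b\xi)\to c_\nu\Psi_\alpha(\xi)$ as $b\to\infty$. We deduce that
\begin{equation}\label{psi}
\e\int\Psi(\xi\ell/\delta)\,\dif\nu\to c_\nu^2\Psi_\alpha(\xi).
\end{equation}
Indeed, fix a large $b$. By \eqref{kar}, the set $\{\ell\leq b\delta\}$ contributes $O(\e\delta^{-\alpha})$. On its complement, $(\ell/\delta)^{-\alpha}\Psi(\xi\ell/\delta)$ is uniformly close to $c_\nu\Psi_\alpha(\xi)$, and $\e\delta^{-\alpha}\int_{\ell>b\delta}\ell^\alpha\dif\nu\to c_\nu$.

{\bf Step 2.} Let $g$ be deterministic. Then $D^\e(g)=\delta^{-1}\int H_t\,\ell(u)\tilde N(\dif t,\dif u)$, where for $t\in I_l$
$$
H_t:=\int_{t''\in I_l,\ t''<t}g\big(t,(t-t'')/\e\big)\,\ell(u)\tilde N(\dif t'',\dif u).
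$$
We claim that
\begin{equation}\label{lln}
\int_0^T\Psi(H_t/\delta)\,\dif t\to\mathcal I(g)\quad\text{in }L^2(\mQ).
\end{equation}
Let $L_t$ be the minimum of $L$ and $(t-\inf I_l)/\e$. Since $H_t$ is centred, the L\'evy-Khintchine formula gives
$$
\mE_\mQ\Psi(H_t/\delta)=\int(e^{\zeta_t(u)}-1)\nu(\dif u),\qquad\zeta_t(u):=\e\int_0^{L_t}\Psi\big(g(t,s)\ell(u)/\delta\big)\dif s.
$$
By Step 1 and \eqref{kar}, $\sup|\zeta_t|\leq C\e\delta^{-\alpha}\to0$ and $\int|\zeta_t|\dif\nu\leq C$. So $e^{\zeta_t}-1$ may be replaced by $\zeta_t$. By \eqref{psi} and dominated convergence, the mean of the integral in \eqref{lln} tends to $\mathcal I(g)$.

The variables $H_t,H_{t'}$ are independent for $|t-t'|>L\e$. Moreover $\mE_\mQ|H_t|^{2\alpha}\leq\mE_\mQ(H_t^2+H_t^4)\leq C\e$. Hence the variance of the integral is at most $C\e\cdot\e\delta^{-2\alpha}\to0$. This proves \eqref{lln}. The L\'evy-Khintchine formula also shows that the characteristic function of $H_t/\delta$ tends to $1$, so $H_t/\delta\to0$ in probability.

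{\bf Step 3.} Let $\phi$ be a bounded real function on $[0,T]\times\mK$ which vanishes for small marks $u\in\mU$. Put $S_t:=\int_0^t(\phi+\delta^{-1}H\ell1_\mU)\dif M$. The process $\exp(\ii S_t-K_t)$ is a local martingale, where
$$
K_t:=-\frac12\sum_{i=1}^d\int_0^t\phi(s,i)^2\dif s+\int_0^t\!\!\int_\mU\big(e^{\ii(\phi+H\ell/\delta)}-1-\ii(\phi+H\ell/\delta)\big)\dif\mu.
$$
Let $K^\phi$ be the constant obtained by setting $H=0$ in $K_T$, so that $e^{K^\phi}=\mE_\mQ e^{\ii J_1(\phi)}$. Then
$$
K_T=K^\phi+\int_0^T\Psi(H_t/\delta)\dif t+\int_0^T\!\!\int_\mU(e^{\ii H\ell/\delta}-1)(e^{\ii\phi}-1)\dif\mu.
$$
By Step 2, $K_T\to K_*:=K^\phi+\mathcal I(g)$ in probability. The real part of $K$ is continuous and nonincreasing. Stop when it reaches $\operatorname{Re}K_*-1$, which happens by time $T$ with vanishing probability. The stopped martingale is bounded uniformly in $\e$ and has mean one. Therefore $\mE_\mQ e^{\ii S_T}\to e^{K_*}$.

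This is the assertion for deterministic $g$ and $\Xi=e^{\ii J_1(\phi)}$. Such variables span a dense subspace of $L^1(\mQ)$, so it holds for all $\Xi$. In particular the vector $(D^\e_{l,i})$ converges in law. By linearity the assertion extends to random $g$ with finitely many values, and by tightness to all $g$.
\end{proof}

Here is the second main result.

\begin{theorem}\label{limit}
Suppose Assumptions 1--3, and Assumption 5 with $1<\alpha<2$. Suppose that $h$ does not depend on $z$. Then for every $\xi\in\mR$ and every bounded measurable function $\Xi$ of the observation,
$$
\lim_{\e\to0}\mE_\e\big[\Xi\,e^{\ii\xi\cE^\e/\delta_\e}\big]=\mE_0\Big[\Xi\exp\Big\{c_\nu^2\int_0^T\!\!\int_0^\infty\Psi_\alpha\big(\xi\,\Gamma(t,s)\big)\dif s\,\dif t\Big\}\Big].
$$
\end{theorem}

In other words, $\cE^\e/\delta_\e$ converges in law to the integral of $\Gamma$ against an $\alpha$-stable random measure which is independent of the observation. The limit is not a.s. zero exactly when Assumption 4 holds.

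\begin{proof}
{\bf Step 1.} We discard the lower order terms in Proposition \ref{exp}.

Lemma \ref{split} with $r=\delta$ gives
\begin{equation}\label{l1}
\mE_\mQ|J_k(f)|\leq C^k\eta\,\delta\,(\Phi+\Phi^{1/2}).
\end{equation}
For $q_{k,0}$ we have $\Phi=\e\Theta_1(\delta)\to0$ by \eqref{th}. For $j\geq1$, Assumption 3 and Lemma \ref{fast} give
$$
|\Pi(\theta_uR_s\theta_{u'})-\ell\ell'\kappa_s|\leq Ce^{-\gamma s}\ell\ell'(\ell+\ell').
$$
For $w=\ell\ell'(\ell+\ell')$ we have
$$
\Phi\leq C\e\int\Theta_1(\delta/\ell^2)\dif\nu\leq C\e\delta^{-\alpha}\int\ell^{2\alpha}\dif\nu\to0.
$$
In both cases $\eta=C^k/\sqrt{k!}$, so the bounds can be summed. Up to a term which is $o(\delta)$ in $L^1(\mQ)$, $\varrho^\e(\psi)$ therefore equals
\begin{equation}\label{pair}
\sum_{k\geq2}\sum_{j=1}^{k-1}J_k\big(1_{\{u_j,u_{j+1}\in\mU\}}\ell(u_j)\ell(u_{j+1})\,G_{k,j}(t_j,t_{j+1},\tau_j/\e)\big).
\end{equation}
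Here $G_{k,j}(t,t',s)$, for $t\leq t'$, is the following function of the $k-2$ points outside the link:
$$
\bar P_{\tau_0}\bar\theta_{u_1}\cdots\bar\theta_{u_{j-1}}\bar P_{t-t_{j-1}}\,\kappa_s\,\bar P_{t_{j+2}-t'}\bar\theta_{u_{j+2}}\cdots\bar P_{\tau_k}\psi(x_0).
$$
It is set to zero unless the first $j-1$ of these points precede $t$ and the others follow $t'$. Its norm in $L^2(\mS_{k-2})$ is at most $C^ke^{-\gamma s}/\sqrt{k!}$. By dominated convergence, it is continuous in $(t,t',s)$ with values in this space. Put $G^\psi:=\sum_{k,j}J_{k-2}(G_{k,j})$. Comparison of the chaos kernels shows that
\begin{equation}\label{G}
G^\psi(t,t,s)=\bE[\psi(X^0_T)\kappa_s(X^0_t)\Lambda^0].
\end{equation}

{\bf Step 2.} We freeze the coefficients on a grid.

Let $G^\psi_L$ be the step function with value $G^\psi(\inf I_l,\sup I_l,i/L)$ on $I_l\times I'_i$. This value depends only on the noise outside $I_l$, and $D^\e_{l,i}$ only on the noise inside $I_l$. So their product is obtained by multiplying the kernels. Thus $\delta D^\e(G^\psi_L)$ has the form \eqref{pair}, with $G_{k,j}(t,t',s)$ replaced by its frozen value when $t,t'$ lie in the same $I_l$ and $s\leq L$, and by zero otherwise.

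Consider the difference of the two expressions. The integral of $e^{-2\gamma(t'-t)/\e}$ over the pairs $t<t'$ in different intervals is at most $CL\e^2$. These pairs contribute $O(\sqrt L\,\e)$ in $L^2(\mQ)$. To the other pairs apply \eqref{l1} with $w=\ell\ell'$, so that $\Phi=\e\Theta(\delta)\leq C$. For $\eta$ take the supremum of $e^{\gamma s/2}$ times the $L^2$ distance between $G_{k,j}(t,t',s)$ and its replacement. This number is at most $C^k/\sqrt{k!}$. It tends to zero as $L\to\infty$, by uniform continuity for bounded $s$ and by the decay in $s$. Hence
\begin{equation}\label{app}
\lim_{L\to\infty}\limsup_{\e\to0}\mE_\mQ\big|\delta^{-1}\varrho^\e(\psi)-D^\e(G^\psi_L)\big|=0.
\end{equation}
The same bounds give $\mE_\mQ\iint|G^\psi_L(t,s)-G^\psi(t,t,s)|^\alpha\dif s\,\dif t\to0$.

{\bf Step 3.} We normalize.

Put $\Gamma_L:=(G^\psi_L-\pi^0(\psi)G^1_L)/\rho^0(1)$. By \eqref{G} and Step 2, $\mathcal I(\xi\Gamma_L)\to\mathcal I(\xi\Gamma)$ in probability, and the real parts are nonpositive. For fixed $L$ the variables $D^\e(\Gamma_L)$ are tight, and $\rho^\e(1)\to\rho^0(1)$ in $L^2(\mQ)$. So \eqref{quot} and \eqref{app} show that $\cE^\e/\delta-D^\e(\Gamma_L)$ tends to zero in $\mQ$-probability when first $\e\to0$ and then $L\to\infty$. By Lemma \ref{st},
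\begin{align*}
\lim_{\e\to0}\mE_\mQ\big[\Xi\rho^\e(1)e^{\ii\xi\cE^\e/\delta}\big]&=\lim_{L\to\infty}\lim_{\e\to0}\mE_\mQ\big[\Xi\rho^0(1)e^{\ii D^\e(\xi\Gamma_L)}\big]\\
&=\mE_\mQ\big[\Xi\rho^0(1)e^{\mathcal I(\xi\Gamma)}\big].
\end{align*}
This is the assertion.
\end{proof}

\section{Two examples}\label{exa}

In both examples the fast process is
\begin{equation}\label{ou}
\dif Z^\e_t=-\e^{-1}Z^\e_t\dif t+\sqrt{2/\e}\,\dif W_t,\qquad Z^\e_0=0.
\end{equation}
Its invariant law is standard normal. We also use the strictly increasing function $\beta(x):=(2+\tanh x)/6$, which takes values in $(1/6,1/2)$.

\subsection{A tempered stable observation}
As in \cite[Section 6]{q}, let $\dif X^\e_t=\sin(Z^\e_t)\dif t+\dif V_t$ on $\mR$, and let $h=\arctan x$. Then $X^0=x_0+V$. For $0<\alpha<2$ take
$$
\nu(\dif u)=|u|^{-1-\alpha}1_{\{|u|\leq1\}}\dif u,\qquad\lambda(x,z,u)=\exp\{-|u|(1+\beta(x)\sin z)\}.
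$$
Assumptions 1--3 and 5 hold with $a=-(1+\beta(x)\sin z)$ and $c_\nu=2/\alpha$. A Gaussian computation gives
$$
\kappa_s(x)=e^{-1}\sinh(e^{-s})\,\beta(x)^2.
$$
Let $\psi\in\Cb$ be strictly increasing. Then $\Gamma(T,s)>0$, being the covariance of two strictly increasing functions under a measure without atoms. By Remark \ref{nd}, Assumption 4 holds. So Theorem \ref{main} applies, and for $\alpha>1$ so does Theorem \ref{limit}. For $\alpha=3/2$, say, the errors in $L^1$, $L^2$ and $L^4$ have the exact orders $(\e\log(1/\e))^{2/3}$, $\e^{1/2}$ and $\e^{1/4}$.

\subsection{An intensity depending on the slow variable alone}
In \cite{q} the intensity does not depend on $z$, but no uniform regularity in $x$ is required of it. Close pairs of jumps can then measure the increments of $X^\e$ over times of order $\e$. Let $n=2$ and $X^\e_0=0$, and supplement \eqref{ou} by
$$
\dif X^{\e,1}_t=\sqrt{1+\beta(X^{\e,2}_t)\sin Z^\e_t}\;\dif V^1_t,\qquad\dif X^{\e,2}_t=\dif V^2_t.
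$$
Let $d=1$ and $h=0$, and fix a summable sequence $w_k>0$. For $k\geq1$ and $j\in\{2k,2k+1\}$, give each of the points $\pm1/j$ the $\nu$-mass $w_k$, and put
$$
\lambda(x,\pm1/j):=\frac12+\frac{(-1)^j}4\cos(2^kx^1).
$$
For other $u$ put $\lambda:=1/2$. Then $\int u\lambda\,\dif\nu=0$, and the total rate $\int\lambda\,\dif\nu=2\sum_kw_k$ is constant.

All of Assumptions 1--5 of \cite{q} hold, with $\mU_3=\mR$, $\nu_3=\nu$ and $f_3(s,u)=u$ in the notation used there. Indeed, $\sigma_1$ is smooth, bounded, Lipschitz and uniformly positive definite. The fast process is an autonomous Ornstein-Uhlenbeck process, as in \cite[Section 6]{q}. The measure $\nu$ is finite and $1/4\leq\lambda\leq3/4$. Our Assumption 3 fails, and we compute the filters directly.

\begin{proposition}\label{slow}
Let $\psi(x):=\tanh(x^2)$, where $x^2$ is the second coordinate, and let $k=k(\e)$ be given by $1\leq4^k\e<4$. In this model there is $c>0$ such that for all small $\e$
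$$
\mP_\e(\cE^\e\geq c)\geq c\,w_{k}^2\,\e.
$$
For $w_k=k^{-2}$ this gives $\mE_\e|\cE^\e|^p\geq c_p\,\e/\log^4(1/\e)$, so \eqref{sqrt} fails for every $p>2$. More generally, for any positive function $\eta(\e)\to0$ the weights can be chosen so that
$$
\limsup_{\e\to0}\frac{\mE_\e|\cE^\e|^p}{\e\,\eta(\e)}=\infty\qquad\text{for every }p\geq1.
$$
\end{proposition}
\begin{proof}
The averaged signal is $X^0=(V^1,V^2)$, and $\Lambda^0$ involves only $V^1$. Hence $\pi^0(\psi)=\mE\tanh V^2_T=0$.

Consider the event that there are exactly two observed jumps, both of size $1/(2k)$, at times $t\in[T/4,T/2]$ and $t'=t+\e s$ with $s\in[1,2]$. Since $\lambda\geq1/4$ and the total rate is constant, its probability is at least $cw_k^2\e$. On this event the deterministic exponential factor in $\Lambda^\e$ cancels, and
$$
\pi^\e(\psi)=\frac{\bE[H\tanh V^2_T]}{\bE H},\qquad H:=\Big(1+\frac12\cos(2^kX^{\e,1}_t)\Big)\Big(1+\frac12\cos(2^kX^{\e,1}_{t'})\Big).
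$$
As $0<H\leq9/4$, it suffices to bound the numerator from below.

Given $(V^2,W)$, the process $X^{\e,1}$ is centred Gaussian with independent increments, and its variance at $t$ is at least $T/8$. Write the product of the two cosines as a sum. All cosines except that of the increment have conditional mean at most $e^{-4^kT/16}$ in absolute value. Therefore
$$
\bE[H\,|\,V^2,W]=1+\frac18\exp\Big\{-\frac{4^k}2\int_t^{t'}\big(1+\beta(V^2_r)\sin Z^\e_r\big)\dif r\Big\}+O(e^{-4^kT/16}).
$$
Take any sequence $\e\to0$, with admissible $t,s$ depending on $\e$. After passing to a subsequence, $(t,s,4^k\e)$ converges to a point $(t_*,s_*,b)$ of $[T/4,T/2]\times[1,2]\times[1,4]$. The process $Z^\e_{t+\e\,\cdot}$ is independent of $V^2$ and converges in law to a stationary Ornstein-Uhlenbeck process $Z$. The variable $\zeta:=\int_0^{s_*}\sin Z_r\,\dif r$ is bounded, symmetric and not a.s. zero. So the numerator converges to
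$$
\frac18e^{-bs_*/2}\,\mE\Big[\tanh(V^2_T)\cosh\Big(\frac b2\beta(V^2_{t_*})\zeta\Big)\Big].
$$
Given $V^2_{t_*}$, the two factors are independent. Their conditional means are strictly increasing functions of $V^2_{t_*}$, and the first has mean zero. Hence the limit is positive. Since the sequence was arbitrary, $\pi^\e(\psi)\geq c$ on the whole event for small $\e$.

For the last assertion, choose $k_1<k_2<\cdots$ with $\eta(4^{-k_i})\leq8^{-i}$. Take $w_{k_i}=2^{-i}$, and $w_k=2^{-k}$ for the other $k$. Then let $\e=4^{-k_i}$.
\end{proof}

\section{Conclusions}\label{con}

We have shown that close pairs of observed jumps limit the accuracy of the homogenized filter. Under the hypotheses of \cite{q} they exclude every general $L^p$ rate better than $\e^{1/p}$. Under Assumptions 1--5 above, with $h$ independent of the fast variable, they determine the exact order of every moment $p\geq1$ of the error. For $\alpha>1$ they also determine its tail and its limit law.

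Several questions remain. Under the hypotheses of \cite{q} we have only a lower bound, and we do not claim that the rate $\e^{1/p}$ is attained there. We have not identified the limit law for $\alpha\leq1$, where the remainder of order $\e$ in Proposition \ref{exp} may matter, or the exact rate when $\Gamma$ vanishes. Finally, for multiplicative noise in the fast equation one would need a substitute for Lemma \ref{fast}.

\end{document}
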